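\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Global Stability in Oligopoly Markets: a Markus--Yamabe Type Theorem for Responses to Total Output and a Counterexample for Best Replies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a market with any number of firms, each of which has a compact production interval and a Lipschitz response to the total output. The responses need not be monotone. Each firm carries out its response with its own convex lag density, a class that includes partial adjustment at any speed. We prove that every submarket, with any net outside supply, has a unique equilibrium if and only if every such submarket is globally stable for all these lags. For smooth responses it follows that partial adjustment in continuous time is globally stable whenever its Jacobian is stable at all states and for all speeds. In discrete time we obtain a priori and a posteriori error estimates under a condition in which the falling slopes of a firm with speed $k$ count only with the weight $k/(2-k)$. Finally we show that the passage from local to global stability fails for the classical best reply process. We construct a Cournot triopoly with convex costs in which this process has a periodic orbit, although its Jacobian is stable at all feasible states and for all speeds.
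\end{abstract}

\begin{keyword}
coupled fixed points \sep oligopoly equilibrium \sep response functions \sep Markus--Yamabe problem \sep distributed lags \sep error estimates
\MSC[2020] 34D23 \sep 45M10 \sep 47H10 \sep 91B54
\end{keyword}

\end{frontmatter}

\section{Introduction}

The Banach contraction principle gives a unique fixed point, convergence from every initial point and estimates of the error. Dzhabarova, Kabaivanov, Ruseva and Zlatanov \cite{DKRZ} brought these conclusions to duopoly markets by treating an equilibrium as a coupled fixed point of two response functions; see also \cite{KZZ,BPZ}. Their aim was to tell, from the response functions alone, whether a market reaches its equilibrium from every initial position and how long this takes. In place of best replies they proposed responses read off from the first order conditions. When marginal costs are constant, these responses depend only on the total output.

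A contraction condition limits the absolute values of all slopes. It therefore fails in quite ordinary markets with three or more firms, as is known for best replies since \cite{Theocharis}. Uniqueness needs much less. By the theorem of Gale and Nikaido \cite{GN}, it is enough that the negative of the Jacobian of the adjustment process has positive principal minors at every state. For responses to the total output this condition limits only the rising slopes, and it makes the Jacobian stable for all speeds of adjustment.

Does it make the equilibrium globally stable? This is a question of Markus--Yamabe type \cite{MY}. For general systems, stability of the Jacobian at every point does not imply global stability in dimension three \cite{CEGHM}, nor for maps of the plane \cite{CGM}. In oligopoly theory, uniqueness has been connected with local stability \cite{Dastidar,Hefti}. The global results known to us need more: small slopes \cite{KJA}, best replies that are all monotone in one direction \cite{Hahn,NL,DHZ,Kukushkin}, or a particular structure of the payoffs \cite{OY,EGG,Concave}.

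We answer the question for both kinds of responses.
\begin{enumerate}[(i)]
\item For responses to the total output the answer is positive, for any number of firms and any speeds. It stays positive when every firm has its own convex lag density (Theorem \ref{th:cont}). As a result, uniqueness in all submarkets is equivalent to global stability of all submarkets (Corollary \ref{cor:equiv}).
\item For the same responses in discrete time we obtain error estimates under an explicit bound on the slopes (Theorem \ref{th:disc}). For smooth responses whose slopes never have opposite signs at the same total, this bound follows from stability of the Jacobian at every state (Corollary \ref{cor:disc}).
\item For best replies the answer is negative. It fails in a Cournot market with three firms and convex costs, in which the condition holds at all feasible states (Theorem \ref{th:cycle}).
\end{enumerate}

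The positive results rest on one idea. We split each response into a rising and a falling part, and multiply the market equation by the combined velocity of the lagged falling parts. Each pair of a rising and a falling part then contributes a total derivative and a nonnegative term, whatever the two lags are.

Several ingredients are known. The use of Young's inequality for time shifts goes back to Zames and Falb \cite{ZF}, and exponentially weighted versions are used in \cite{LRP}. Convex kernels appear in Levin's theorem on a Volterra equation with one nonlinearity \cite{Levin}. The positivity in Lemma \ref{lem:kernel} is an elementary case of Vigon's result on Wiener--Hopf factors with decreasing densities \cite{Vigon}. We prove the forms that we need.

\section{Preliminaries}

We write $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$ and $\|x\|=\sum_i|x_i|$. Derivatives of Lipschitz functions are understood almost everywhere.

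Let $A_1,\dots,A_n$ be nondegenerate compact intervals, the production sets. A state is a point $x\in A_1\times\dots\times A_n$. Its total output $Z=x_1+\dots+x_n$ lies in $I=A_1+\dots+A_n$.

\begin{definition}
A market is a family of Lipschitz functions $g_i:\R\to A_i$, $i=1,\dots,n$, called responses to the total output. A state $\xi$ is an equilibrium if $\xi_i=g_i(\xi_1+\dots+\xi_n)$ for all $i$.
\end{definition}

For $n=2$ an equilibrium is a coupled fixed point in the sense of \cite{DKRZ}. Responses that are given only on $I$ are extended continuously by constants. The equilibria correspond bijectively, through their totals, to the zeros of $z-\sum_ig_i(z)$. Since the $g_i$ are bounded, at least one exists.

\begin{definition}
Let $S\subseteq\{1,\dots,n\}$ be nonempty and let $e\in\R$. The submarket $(S,e)$ consists of the firms $i\in S$ with the responses $z\mapsto g_i(z+e)$. The number $e$ is the net outside supply.
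\end{definition}

\begin{definition}
A convex lag density is a continuous convex function $a:[0,\infty)\to[0,\infty)$ with $\int_0^\infty a=1$. Given such densities $a_i$ and measurable histories $\varphi_i:(-\infty,0)\to A_i$, the adjustment process is
\begin{equation}\label{eq:lag}
x_i(t)=\int_0^ta_i(s)g_i(Z(t-s))\,ds+\int_t^\infty a_i(s)\varphi_i(t-s)\,ds,\qquad Z(t)=\sum_{j=1}^nx_j(t),\quad t\geq0.
\end{equation}
An equilibrium $\xi$ is globally stable if $x(t)\to\xi$ as $t\to\infty$, uniformly over all histories, and if $\sup_{t\geq0}\|x(t)-\xi\|\to0$ as $\sum_i\sup|\varphi_i-\xi_i|\to0$.
\end{definition}

By successive approximations, (\ref{eq:lag}) has a unique continuous solution, and $x_i(t)\in A_i$. For $a_i(s)=k_ie^{-k_is}$ and constant histories it is the partial adjustment process
\begin{equation}\label{eq:ode}
\dot x_i=k_i\,(g_i(Z)-x_i),\qquad k_i>0,
\end{equation}
with an arbitrary initial state.

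\begin{definition}
Given speeds $k_i\in(0,1]$ and a state $x^0$, the sequence of successive iterations is
\begin{equation}\label{eq:iter}
x_i^{t+1}=(1-k_i)x_i^t+k_ig_i(Z^t),\qquad Z^t=\sum_{j=1}^nx_j^t,\quad t=0,1,2,\dots
\end{equation}
\end{definition}

A convex lag density can be written as $a(s)=\int_s^\infty b$, where $b=-a'$ is nonnegative and nonincreasing. We have $\int_0^\infty b=a(0)$ and $\int_0^\infty sb(s)\,ds=1$, and $b(s)>0$ wherever $a(s)>0$. For a bounded measurable function $f$ on $\R$, Fubini's theorem gives
$$
(a*f)(t):=\int_0^\infty a(s)f(t-s)\,ds=\int_0^\infty b(\rho)\int_{t-\rho}^tf(\tau)\,d\tau\,d\rho .
$$
Hence $a*f$ is Lipschitz with constant $2a(0)\sup|f|$. If $f$ is also continuous, then
\begin{equation}\label{eq:der}
(a*f)'(t)=\int_0^\infty b(\rho)\,(f(t)-f(t-\rho))\,d\rho .
\end{equation}

Let $p$ and $h$ be nondecreasing Lipschitz functions and put $\Phi(z)=\int_0^zhp'$. We use Young's inequality in the form
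\begin{equation}\label{eq:young}
D(z,w):=h(z)(p(z)-p(w))-\Phi(z)+\Phi(w)=\int_w^z(h(z)-h(\tau))\,p'(\tau)\,d\tau\geq0 .
\end{equation}

A matrix is called stable if all its eigenvalues have negative real parts. For $d\in(0,\infty)^n$ and $\theta\in\R^n$ let $J(d,\theta)$ be the matrix with entries $d_i(\theta_i-\delta_{ij})$. The Jacobian of (\ref{eq:ode}) is $J(k,g'(Z))$. The next lemma is standard.

\begin{lemma}\label{lem:matrix}
All principal minors of $-J(d,\theta)$ are positive if and only if $\sum_i\theta_i^+<1$. In this case $J(d,\theta)$ is stable. Conversely, if $J(d,\theta)$ is stable for every $d$, then $\sum_i\theta_i^+\leq1$ and $\sum_i\theta_i<1$.
\end{lemma}

\begin{proof}
The principal minor indexed by $S$ is $(1-\sum_{i\in S}\theta_i)\prod_{i\in S}d_i$, which gives the first claim.

Let $Jv=\mu v$ with $v\neq0$ and ${\rm Re}\,\mu\geq0$. Then $(\mu+d_i)v_i=d_i\theta_i\sum_jv_j$. So $\sum_jv_j\neq0$ and $1=\sum_i\theta_id_i/(\mu+d_i)$. The real part of each $d_i/(\mu+d_i)$ lies in $(0,1]$, and therefore $\sum_i\theta_i^+\geq1$.

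For the converse, stability gives $\det(-J)>0$, that is $\sum_i\theta_i<1$. Take $d_i=1$ on a nonempty set $S$ and let the other $d_i$ tend to zero. Then an eigenvalue tends to $\sum_{i\in S}\theta_i-1$, so this number is not positive.
\end{proof}

\section{Main Results}

\subsection{Adjustment in continuous time}

\begin{lemma}\label{lem:kernel}
Let $a$ and $\tilde a$ be convex lag densities and let $b=-\tilde a'$. For $s>0$ put
$$
\nu(s)=\int_0^\infty b(\rho)\,(a(s)-a(s+\rho))\,d\rho,\qquad
\nu(-s)=\int_0^\infty a(\rho)\,(b(s)-b(s+\rho))\,d\rho .
$$
Then $\nu\geq0$ and $\int_\R(1+|s|)\nu(s)\,ds<\infty$, and $\nu(s)>0$ for every $s>0$ with $a(s)>0$. If $f$ is bounded and continuous and $r=f-a*f$, then
\begin{equation}\label{eq:kernel}
\int_0^\infty b(\rho)\,(r(t)-r(t+\rho))\,d\rho=\int_\R\nu(s)\,(f(t)-f(t-s))\,ds .
\end{equation}
\end{lemma}

\begin{proof}
The claims on the sign hold because $a$ and $b$ are nonincreasing, and $a$ is strictly decreasing where it is positive. The left side of (\ref{eq:kernel}) equals
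$$
\tilde a(0)f(t)-\tilde a(0)(a*f)(t)-\int_0^\infty b(\rho)f(t+\rho)\,d\rho+\int_0^\infty\!\!\int_0^\infty b(\rho)a(\tau)f(t+\rho-\tau)\,d\tau\,d\rho .
$$
After the substitution $s=\tau-\rho$ in the last term, this becomes $\tilde a(0)f(t)-\int_\R\nu(s)f(t-s)\,ds$. The choice $f\equiv1$ shows that $\int_\R\nu=\tilde a(0)$, and (\ref{eq:kernel}) follows.

Every nonnegative nonincreasing integrable function $\psi$ satisfies
$$
\int_0^\infty s\,(\psi(s)-\psi(s+\rho))\,ds\leq\int_0^\infty\min\{s,\rho\}\,\psi(s)\,ds .
$$
The right side is at most $\rho$ for $\psi=a$ and at most $1$ for $\psi=b$. Hence $\int_\R|s|\nu(s)\,ds\leq2$.
\end{proof}

\begin{lemma}\label{lem:liouville}
Let $\sum_i(g_i')^+\leq1$ almost everywhere, and let $z-\sum_ig_i(z)$ have only one zero $\zeta$. Let $a_1,\dots,a_n$ be convex lag densities. Then $Z\equiv\zeta$ is the only continuous function on $\R$ such that
\begin{equation}\label{eq:entire}
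Z=\sum_{i=1}^na_i*g_i(Z).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of continuous solutions of (\ref{eq:entire}). They take values in $I$ and have a common Lipschitz constant. So $\Omega$ is compact for locally uniform convergence. It is also invariant under translations of time.

{\it Step 1: splitting the equation.} Write $g_i=p_i-h_i$, where $p_i'=(g_i')^+$ and $h_i'=(g_i')^-$, and put $p_0(z)=z-\sum_{i=1}^np_i(z)$. The functions $p_0,\dots,p_n$ and $h_1,\dots,h_n$ are all Lipschitz and nondecreasing. For $Z\in\Omega$ and $1\leq i,j\leq n$ define
$$
r_0=p_0(Z),\qquad r_i=p_i(Z)-a_i*p_i(Z),\qquad y_j=a_j*h_j(Z),\qquad y=\sum_{j=1}^ny_j .
$$
Equation (\ref{eq:entire}) becomes
\begin{equation}\label{eq:split}
y+\sum_{i=0}^nr_i=0 .
\end{equation}

{\it Step 2: an identity for each pair.} Put $b_j=-a_j'$. For $i\geq1$ let $\nu_{ij}$ be the kernel of Lemma \ref{lem:kernel} for $a=a_i$ and $\tilde a=a_j$. For $s>0$ put $\nu_{0j}(-s)=b_j(s)$ and $\nu_{0j}(s)=0$. Then (\ref{eq:kernel}) holds for every $i\geq0$ with $b=b_j$, $r=r_i$, $f=p_i(Z)$ and $\nu=\nu_{ij}$.

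Let $\Phi_{ij}$ and $D_{ij}$ be the functions in (\ref{eq:young}) for the pair $p_i,h_j$. Define
$$
B_{ij}(t)=\int_0^\infty b_j(\rho)\int_{t-\rho}^th_j(Z(\tau))\,r_i(\tau+\rho)\,d\tau\,d\rho+\int_\R\nu_{ij}(s)\int_{t-s}^t\Phi_{ij}(Z(\tau))\,d\tau\,ds .
$$
The kernels are integrable and have finite first moments. So $B_{ij}$ is bounded and may be differentiated under the integral signs.

By (\ref{eq:der}), the product $y_j'(t)r_i(t)$ minus the derivative of the first term of $B_{ij}$ equals
$$
h_j(Z(t))\int_0^\infty b_j(\rho)\,(r_i(t)-r_i(t+\rho))\,d\rho
=\int_\R\nu_{ij}(s)\,h_j(Z(t))\,\bigl(p_i(Z(t))-p_i(Z(t-s))\bigr)\,ds .
$$
We now subtract the derivative of the second term and use (\ref{eq:young}). This gives
$$
y_j'(t)r_i(t)-B_{ij}'(t)=\int_\R\nu_{ij}(s)\,D_{ij}(Z(t),Z(t-s))\,ds .
$$
By (\ref{eq:split}), the products $y_j'r_i$ add up to $-y'y$. Hence $V_Z=\frac12y^2+\sum_{i,j}B_{ij}$ satisfies
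\begin{equation}\label{eq:V}
V_Z'(t)=-\sum_{i=0}^n\sum_{j=1}^n\int_\R\nu_{ij}(s)\,D_{ij}(Z(t),Z(t-s))\,ds\leq0 .
\end{equation}

{\it Step 3: if $V_Z$ is constant, then $Z\equiv\zeta$.} Choose $\varepsilon>0$ with $a_i(\varepsilon)>0$ for all $i$. Then $\nu_{ij}>0$ on $(0,\varepsilon)$ for $i\geq1$, and $\nu_{0j}>0$ on $(-\varepsilon,0)$. Let $0<t'-t<\varepsilon$. By (\ref{eq:V}) and continuity,
$$
D_{0j}(Z(t),Z(t'))=0,\qquad D_{ij}(Z(t'),Z(t))=0\quad(i\geq1).
$$
Suppose that $h_j(Z(t))\neq h_j(Z(t'))$. Between $Z(t)$ and $Z(t')$ there is a nondegenerate interval on which $h_j$ differs from both of these values. By (\ref{eq:young}), all of $p_0',\dots,p_n'$ vanish almost everywhere on it. This is impossible, because their sum is $1$. Thus every $h_j(Z(\cdot))$ is constant.

It follows that every $g_j$ is nondecreasing on $[\underline z,\overline z]$, where $\underline z=\inf Z$ and $\overline z=\sup Z$. From (\ref{eq:entire}) we get $\overline z\leq\sum_ig_i(\overline z)$ and $\underline z\geq\sum_ig_i(\underline z)$. The function $z-\sum_ig_i(z)$ is nondecreasing and vanishes only at $\zeta$. Hence $\overline z\leq\zeta\leq\underline z$.

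{\it Step 4: $V_Z$ is always constant.} We have $V_Z(t)=V_{Z(t+\cdot)}(0)$, and $Z\mapsto V_Z(0)$ is continuous on $\Omega$ by dominated convergence. Fix $Z\in\Omega$. The bounded monotone function $V_Z$ has a limit at $+\infty$. Choose $t_m\to+\infty$ such that $Z(t_m+\cdot)$ converges to some $Y\in\Omega$. Then $V_Y$ is constant and equal to this limit, so $Y\equiv\zeta$ by Step 3. Thus $V_Z(+\infty)=V_\zeta(0)$. In the same way $V_Z(-\infty)=V_\zeta(0)$. Therefore $V_Z$ is constant, and $Z\equiv\zeta$.
\end{proof}

\begin{theorem}\label{th:cont}
Let a market have only one equilibrium $\xi$, and let
\begin{equation}\label{eq:cond}
\sum_{i=1}^n\bigl(g_i'(z)\bigr)^+\leq1\quad\text{for almost every }z.
\end{equation}
Then $\xi$ is globally stable for the process (\ref{eq:lag}) with any convex lag densities. In particular it is globally stable for (\ref{eq:ode}) with any speeds.
\end{theorem}

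\begin{proof}
Suppose that uniform convergence fails. Then there are $\varepsilon>0$, solutions $x^{(m)}$ of (\ref{eq:lag}) and times $t_m\to\infty$ with $\|x^{(m)}(t_m)-\xi\|\geq\varepsilon$. The solutions are bounded and have a common Lipschitz constant. So a subsequence of $x^{(m)}(t_m+\cdot)$ converges locally uniformly to a function $x$ on $\R$. By dominated convergence $x_i=a_i*g_i(Z)$, where $Z=\sum_ix_i$. Lemma \ref{lem:liouville} gives $x\equiv\xi$, a contradiction.

From (\ref{eq:lag}) we also get
$$
\|x(t)-\xi\|\leq\sum_i\sup|\varphi_i-\xi_i|+C\int_0^t\|x(s)-\xi\|\,ds
$$
with a constant $C$. By Gronwall's inequality, a history close to $\xi$ keeps the solution close to $\xi$ on any given bounded interval. Uniform convergence covers all later times.
\end{proof}

\begin{corollary}\label{cor:equiv}
For every market the following statements are equivalent.
\begin{enumerate}[\normalfont (I)]
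\item Every submarket has exactly one equilibrium.
\item $\sum_i(g_i(w)-g_i(z))^+<w-z$ whenever $z<w$.
\item Every submarket has an equilibrium that is globally stable for all convex lag densities.
\end{enumerate}
\end{corollary}

\begin{proof}
The equilibria of $(S,e)$ correspond to the solutions of $z-\sum_{i\in S}g_i(z)=e$. The left side is continuous and tends to $\pm\infty$ as $z\to\pm\infty$. So (I) says that it is strictly increasing for every $S$, and this is (II). Condition (II) passes to submarkets and implies (\ref{eq:cond}), so Theorem \ref{th:cont} gives (III). Finally, every equilibrium is a constant solution of (\ref{eq:lag}), so (III) implies (I).
\end{proof}

\begin{corollary}\label{cor:MY}
Let $g_i:I\to A_i$ be continuously differentiable. Suppose that the Jacobian of (\ref{eq:ode}) is stable at every state and for all speeds. This is the case if its negative has positive principal minors at every state. Then the equilibrium is unique and globally stable for all speeds and all convex lag densities.
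\end{corollary}

\begin{proof}
By Lemma \ref{lem:matrix} we have $\sum_i(g_i')^+\leq1$ and $\sum_ig_i'<1$ on $I$. The second inequality gives uniqueness, and Theorem \ref{th:cont} applies.
\end{proof}

{\bf Remark:} Convexity of the densities cannot be weakened to monotonicity. Take $a_1(s)=e^{-s}$, let $a_2$ be the uniform density on $[0,1]$, and take truncated linear responses with slopes $1/2$ and $-L$ around an interior equilibrium. For small $\varepsilon$, the function $\zeta+\varepsilon\cos\omega t$ solves (\ref{eq:entire}) provided that
$$
\frac{1+2i\omega}{2+2i\omega}=-L\,\frac{2\sin(\omega/2)}{\omega}\,e^{-i\omega/2}.
$$
The argument of the left side lies in $(0,\pi/2)$. For $L>0$, the argument of the right side falls from $\pi/2$ to $0$ as $\omega$ runs over $(\pi,2\pi)$. So the equation has a solution with $L>0$.

\subsection{Successive iterations and error estimates}

\begin{lemma}\label{lem:pair}
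Let $p$ and $h$ be nondecreasing Lipschitz functions that vanish at $0$. Let $k,l\in(0,1]$, $\beta,\gamma\in[0,1]$ and $0<\alpha<\min\{k,l\}$, with $\alpha\leq k(1-\beta)$ and $\alpha\leq l(1-\gamma)$. Put $\sigma=1-\alpha$. For a real sequence $\{z_t\}_{t=0}^\infty$ define
$$
u_0=v_0=0,\qquad u_{t+1}=(1-k)u_t+kp(z_t),\qquad v_{t+1}=(1-l)v_t+lh(z_t).
$$
Then for every $T\geq1$
$$
\sum_{t=0}^{T-1}\sigma^{-t}\,(p(z_t)-\beta u_t)\,(h(z_t)-\gamma v_t)\geq0 .
$$
\end{lemma}

\begin{proof}
The functions $\Phi(z)=\int_0^zhp'$ and $\Psi(z)=\int_0^zph'$ are nonnegative, and $\Phi+\Psi=ph$. Inequality (\ref{eq:young}) reads $\Phi(w)+\Psi(z)-p(w)h(z)\geq0$. Define
$$
U_0=W_0=0,\qquad U_{t+1}=(1-k)U_t+k\Phi(z_t),\qquad W_{t+1}=(1-l)W_t+l\Psi(z_t).
$$
The pair $(u_t,U_t)$ is a convex combination of points $(p(w),\Phi(w))$, and $(v_t,W_t)$ is a convex combination of points $(h(z),\Psi(z))$. Therefore the three numbers
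$$
E_t=U_t+W_t-u_tv_t,\qquad F_t=U_t+\Psi(z_t)-u_th(z_t),\qquad G_t=\Phi(z_t)+W_t-p(z_t)v_t
$$
are nonnegative. Direct expansion gives the identities
$$
E_{t+1}=(1-k)(1-l)E_t+(1-k)lF_t+k(1-l)G_t,
$$
$$
(p(z_t)-\beta u_t)(h(z_t)-\gamma v_t)=(1-\gamma)(\Phi(z_t)-\beta U_t)+(1-\beta)(\Psi(z_t)-\gamma W_t)+\beta F_t+\gamma G_t-\beta\gamma E_t .
$$

Put $m=k+l-kl-\alpha>0$. Then $(1-k)(1-l)=\sigma-m$, and both $(1-k)l$ and $k(1-l)$ are at most $m$. Hence
$$
E_{t+1}-\sigma E_t\leq m(F_t+G_t-E_t).
$$
The assumptions on $\alpha$ also give
$$
U_{t+1}-\sigma U_t\leq k(\Phi(z_t)-\beta U_t),\qquad W_{t+1}-\sigma W_t\leq l(\Psi(z_t)-\gamma W_t).
$$
Since $\beta F_t+\gamma G_t\geq\beta\gamma(F_t+G_t)$, the product in the second identity is at least $\Lambda_{t+1}-\sigma\Lambda_t$, where
$$
\Lambda_t=\frac{1-\gamma}{k}\,U_t+\frac{1-\beta}{l}\,W_t+\frac{\beta\gamma}{m}\,E_t\geq0,\qquad\Lambda_0=0 .
$$
So the weighted sum is at least $\sigma^{1-T}\Lambda_T\geq0$.
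\end{proof}

\begin{theorem}\label{th:disc}
Let a market and speeds $k_i\in(0,1]$ satisfy
\begin{equation}\label{eq:dcond}
\sum_{i=1}^n\left(\bigl(g_i'(z)\bigr)^++\frac{k_i}{2-k_i}\bigl(g_i'(z)\bigr)^-\right)\leq\lambda<1\quad\text{for almost every }z.
\end{equation}
Put $\alpha=\frac12(1-\lambda)\min_ik_i$. Then
\begin{enumerate}[\normalfont (I)]
\item the equilibrium $\xi$ is unique, and the iterations (\ref{eq:iter}) converge to it from every state;
\item (a priori estimate) $\|x^t-\xi\|\leq200\,\alpha^{-5}(1-\alpha)^{t/2}\,\|x^1-x^0\|$;
\item (a posteriori estimate) $\|x^t-\xi\|\leq\alpha^{-1}\|x^{t+1}-x^t\|$;
\item (rate of convergence) $\|x^t-\xi\|\leq200\,\alpha^{-4}(1-\alpha)^{t/2}\,\|x^0-\xi\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
The slope of $z-\sum_ig_i(z)$ is at least $1-\lambda$, so the equilibrium is unique. Convergence and (II) follow from (III) and (IV), which we now prove. After a translation we may assume that $\xi=0$ and $g_i(0)=0$. Write $g_i=p_i-h_i$ with $p_i'=(g_i')^+$, $h_i'=(g_i')^-$ and $p_i(0)=h_i(0)=0$. Put $k_*=\min_ik_i$.

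(III) Let $Z=Z^t$ and $R=\sum_i|g_i(Z)-x_i^t|$. Then $R\leq\|x^{t+1}-x^t\|/k_*$. The numbers $Z-\sum_ip_i(Z)$ and $h_i(Z)$ all have the sign of $Z$, so
$$
\Bigl|Z-\sum_ip_i(Z)\Bigr|+\sum_i|h_i(Z)|=\Bigl|Z-\sum_ig_i(Z)\Bigr|\leq R .
$$
Also $\sum_i|p_i(Z)|\leq\lambda|Z|\leq\frac{\lambda}{1-\lambda}|Z-\sum_ip_i(Z)|$. Hence $\sum_i|g_i(Z)|\leq R/(1-\lambda)$, and so $\|x^t\|\leq2R/(1-\lambda)$. This is (III).

(IV) Put $\beta=(1+\lambda)/2$, $\sigma=1-\alpha$, $q=\sqrt\sigma$ and $d=\|x^0\|$. Then $\alpha=k_*(1-\beta)\leq k_*/2$ and $\sigma\geq\beta$. Define $u_i^0=v_i^0=0$ and
$$
u_i^{t+1}=(1-k_i)u_i^t+k_ip_i(Z^t),\qquad v_i^{t+1}=(1-k_i)v_i^t+k_ih_i(Z^t).
$$
Then $Z^t=f_t+\sum_iu_i^t-\sum_jv_j^t$, where $f_t=\sum_i(1-k_i)^tx_i^0$ satisfies $|f_t|\leq\sigma^td$. Put
$$
y_t=\sum_j\frac{v_j^t}{1+\sigma-k_j},\qquad\kappa_j=\frac{k_j}{1+\sigma-k_j},\qquad\gamma_j=1-\frac{\alpha}{k_j}.
$$
The recursion for $v_j$ gives
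\begin{equation}\label{eq:y}
y_{t+1}+\sigma y_t=\sum_j\bigl(v_j^t+\kappa_jh_j(Z^t)\bigr),\qquad y_{t+1}-\sigma y_t=\sum_j\kappa_j\bigl(h_j(Z^t)-\gamma_jv_j^t\bigr).
\end{equation}

Since $1+\sigma-k_j\geq\sigma(2-k_j)\geq\beta(2-k_j)$, we have $\beta\kappa_j\leq k_j/(2-k_j)$. By (\ref{eq:dcond}), the function
$$
p_0(z)=\beta z-\sum_{i=1}^np_i(z)-\beta\sum_{j=1}^n\kappa_jh_j(z)
$$
has slope at least $\beta-\lambda=1-\beta\geq\alpha$. By the first identity in (\ref{eq:y}),
\begin{equation}\label{eq:r}
r_t:=p_0(Z^t)+\sum_{i=1}^n\bigl(p_i(Z^t)-\beta u_i^t\bigr)=\beta\,(f_t-y_{t+1}-\sigma y_t).
\end{equation}

Apply Lemma \ref{lem:pair} to each pair $p_i,h_j$ with $i\geq1$, with the parameters $(k_i,k_j,\beta,\gamma_j)$ in place of $(k,l,\beta,\gamma)$. Apply it also to each pair $p_0,h_j$, with the parameters $(1,k_j,0,\gamma_j)$. We multiply by $\kappa_j$, add, and use the second identity in (\ref{eq:y}). The result is
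$$
\sum_{t=0}^{T-1}\sigma^{-t}r_t\,(y_{t+1}-\sigma y_t)\geq0 .
$$
Together with (\ref{eq:r}) and $y_0=0$, this yields
$$
\sigma^{1-T}y_T^2\leq\sum_{t=0}^{T-1}\sigma^{-t}(y_{t+1}^2-\sigma^2y_t^2)\leq\sum_{t=0}^{T-1}\sigma^{-t}f_t\,(y_{t+1}-\sigma y_t)\leq2d\sum_{t=1}^T|y_t|
$$
for every $T$. So $Y_T=\max_{1\leq t\leq T}q^{1-t}|y_t|$ satisfies $Y_T^2\leq2dY_T/(1-q)$. As $1-q\geq\alpha/2$, we get $|y_t|\leq4d\alpha^{-1}q^{t-1}$. Then (\ref{eq:r}) gives $|r_t|\leq9d\alpha^{-1}q^t$.

It remains to pass from $r_t$ to $x^t$. Since $q(1-q)\geq\alpha/3$, every nonnegative sequence satisfies
\begin{equation}\label{eq:rec}
e_{t+1}\leq\sigma e_t+Cq^t\ \text{ for all }t\quad\Longrightarrow\quad e_t\leq(e_0+3C/\alpha)\,q^t\ \text{ for all }t .
\end{equation}
The numbers $p_0(Z^t),\dots,p_n(Z^t)$ have the same sign. Hence (\ref{eq:r}) implies
\begin{equation}\label{eq:p}
\sum_{i=0}^n|p_i(Z^t)|\leq|r_t|+\beta\sum_{i=1}^n|u_i^t| .
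\end{equation}
For $Q_t=\sum_i|u_i^t|/k_i$ it follows that
$$
Q_{t+1}\leq Q_t-(1-\beta)\sum_i|u_i^t|+|r_t|\leq\sigma Q_t+|r_t| .
$$
By (\ref{eq:rec}), $Q_t\leq27d\alpha^{-2}q^t$. By (\ref{eq:p}),
$$
\alpha|Z^t|\leq|p_0(Z^t)|\leq|r_t|+Q_t\leq32d\alpha^{-2}q^t .
$$
Finally, (\ref{eq:dcond}) implies $\sum_ik_i|g_i'|\leq2$, so $\|x^{t+1}\|\leq\sigma\|x^t\|+2|Z^t|$. A last application of (\ref{eq:rec}) gives $\|x^t\|\leq(1+192\alpha^{-4})\,dq^t$, and (IV) follows.
\end{proof}

For $k_i=1$, condition (\ref{eq:dcond}) is the contraction condition $\sum_i|g_i'|\leq\lambda$. The estimates depend on the market only through $\alpha$. The order of the rate cannot be improved: for one firm with a response of slope $\lambda$, each step multiplies the error by $1-2\alpha$.

\begin{corollary}\label{cor:disc}
Let $g_i:I\to A_i$ be continuously differentiable, and suppose that at each $z\in I$ no two of the numbers $g_i'(z)$ have opposite signs. Fix speeds $k_i\in(0,1]$. If the Jacobian of (\ref{eq:iter}) has spectral radius less than $1$ at every state, then the conclusions of Theorem \ref{th:disc} hold for some $\lambda<1$.
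\end{corollary}

\begin{proof}
The Jacobian is ${\rm Id}+J$, where $J=J(k,g'(z))$. The assumption on its spectrum makes the determinants
$$
\det(-J)=\Bigl(1-\sum_ig_i'\Bigr)\prod_ik_i,\qquad\det(2\,{\rm Id}+J)=\Bigl(1+\sum_i\frac{k_i}{2-k_i}\,g_i'\Bigr)\prod_i(2-k_i)
$$
positive. As the slopes have a common sign, the sum in (\ref{eq:dcond}) is less than $1$ at each $z\in I$. This sum is continuous and $I$ is compact.
\end{proof}

\section{Oligopoly Markets}

Consider $n$ firms that sell a homogeneous good. The price $P\in C^2(I)$ satisfies $P'<0$. Firm $i$ has a production set $A_i\subset[0,\infty)$, whose endpoints are its minimal output and its capacity, and a convex cost $c_i\in C^1(A_i)$. Its profit is $\Pi_i=x_iP(Z)-c_i(x_i)$.

\subsection{Two kinds of responses}

If the rivals produce $Y$ and the profit has a unique maximizer $R_i(Y)$, the classical best reply process is
\begin{equation}\label{eq:BR}
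\dot x_i=k_i\,(R_i(Z-x_i)-x_i).
\end{equation}

In \cite{DKRZ} the first order condition is written instead as $x_i=(c_i'(x_i)-P(Z))/P'(Z)$. We solve it for $x_i$ at a given total $z$, taking the production set into account:
\begin{equation}\label{eq:g}
g_i(z)=\mathop{\rm argmax}_{x\in A_i}\Bigl\{xP(z)+\tfrac12x^2P'(z)-c_i(x)\Bigr\}.
\end{equation}
This is the backward response of the static theory \cite{Selten,Novshek}. For a constant marginal cost $m_i$ it is the response $(m_i-P(z))/P'(z)$ of \cite{DKRZ}, truncated to $A_i$.

The function maximized in (\ref{eq:g}) is strongly concave in $x$, uniformly in $z\in I$, and its derivative in $x$ is Lipschitz in $z$. Hence $g_i$ is Lipschitz.

\subsection{Fixed points and Cournot equilibria}\label{sec:nash}

The marginal profit of firm $i$ is positive when $x_i<g_i(Z)$ and negative when $x_i>g_i(Z)$. So every Cournot equilibrium is an equilibrium of the market $(g_1,\dots,g_n)$.

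The converse holds when each $z-g_i(z)$ is strictly increasing. Indeed, for fixed outputs of the rivals, $g_i(Z)-x_i$ is then strictly decreasing in $x_i$. The profit rises up to the zero of this function and falls after it. Concavity of the profit is not needed.

\section{Application of the Main Results in Oligopoly Markets}

\subsection{The firms respond to the total output}

\begin{assumption}\label{as:1}
In the model of Section 4 let the costs be twice continuously differentiable. Put
$$
\theta_i(z)=\frac{P'(z)+g_i(z)P''(z)}{c_i''(g_i(z))-P'(z)}
$$
if $g_i(z)$ is an interior point of $A_i$, and $\theta_i(z)=0$ otherwise. Let $\sum_i\theta_i(z)^+<1$ for every $z\in I$.
\end{assumption}

Then
\begin{enumerate}[(I)]
\item there is exactly one Cournot equilibrium;
\item it is globally stable for (\ref{eq:ode}) with any speeds, and for (\ref{eq:lag}) with any convex lag densities;
\item the error estimates of Theorem \ref{th:disc} hold whenever $\sum_i\bigl(\theta_i^++\frac{k_i}{2-k_i}\theta_i^-\bigr)\leq\lambda<1$ on $I$.
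\end{enumerate}
Indeed, implicit differentiation gives $g_i'=\theta_i$ almost everywhere on $I$. The statements follow from Corollary \ref{cor:equiv}, Theorem \ref{th:disc} and Section \ref{sec:nash}. Under Hahn's condition $P'+x_iP''\leq0$ \cite{Hahn}, every term of the sum in Assumption \ref{as:1} vanishes.

\subsubsection{A linear price}

Let $P(z)=P_0-z$ and let the marginal costs be constant. Then $\theta_i\in\{-1,0\}$. Theorem \ref{th:disc} applies to all production sets as soon as $\sum_ik_i/(2-k_i)<1$, for instance when $n\geq2$ and $k_i=1/n$.

Where no response is truncated, column $j$ of the Jacobian of (\ref{eq:iter}) has the absolute sum $|1-2k_j|+\sum_{i\neq j}k_i$. For $n\geq3$ the average of these sums is at least $1$. So no choice of speeds makes the iteration a contraction there in the norm $\|\cdot\|$, which corresponds to the distance used in \cite{DKRZ}.

\subsubsection{A nonlinear price with rising and falling responses}

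Let $P(z)=1+e^{-z}$, and let firm $i$ have constant marginal cost $m_i$ and capacity $\overline x_i$. Then $g_i$ is the truncation of $1+(1-m_i)e^z$, and $\theta_i=g_i-1$ at interior points. Firms with $m_i<1$ have rising responses, and firms with $m_i>1$ have falling responses. The industry revenue $zP(z)$ is strictly convex for $z>2$.

Put $\lambda_0=\sum_{m_i<1}(\overline x_i-1)^+$. If $\lambda_0<1$, then Assumption \ref{as:1} holds, however many firms of either kind there are. The error estimates hold if $\lambda_0+\sum_{m_i>1}k_i/(2-k_i)<1$.

\subsubsection{The gradient process}

Let the marginal costs be constant and put $G_i=(m_i-P)/P'$. The unconstrained gradient process is
$$
\dot x_i=k_i\,\frac{\partial\Pi_i}{\partial x_i}=|P'(Z)|\,k_i\,(G_i(Z)-x_i).
$$
It differs from (\ref{eq:ode}) by a change of time. Suppose that $\sum_i(G_i')^+<1$ on a compact subinterval of $I$. Then every solution whose total stays in this subinterval converges, for any speeds. To see this, extend the $G_i$ by constants outside the subinterval, choose production sets that contain their values and the initial outputs, and apply Corollary \ref{cor:equiv}.

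\subsection{The firms use best replies}

We now show that Corollary \ref{cor:MY} has no analogue for (\ref{eq:BR}).

\begin{theorem}\label{th:cycle}
There is a Cournot market with three firms, price $P(z)=1+e^{-z}$, compact production intervals and increasing, strictly convex $C^1$ costs, which has the following properties.
\begin{enumerate}[\normalfont (I)]
\item The best replies are unique and infinitely differentiable.
\item At every state in $A_1\times A_2\times A_3$ and for all speeds, the Jacobian of (\ref{eq:BR}) is stable and its negative has positive principal minors.
\item The Cournot equilibrium is unique, and the responses (\ref{eq:g}) satisfy the conditions of Corollary \ref{cor:equiv}.
\item For $k_1=k_2=1$ and $k_3=1/32$ the process (\ref{eq:BR}) has a nonconstant periodic orbit.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a $C^\infty$ function $H$ with $H=0$ on $(-\infty,0]$, $H=1$ on $[1/4,\infty)$ and $H'>0$ on $(0,1/4)$. Choose an odd $C^\infty$ function $K$ with $K=1$ on $[4,\infty)$ and $0<K'\leq1/3$ on $(-4,4)$. Put $M=e^{71}$, $\delta=1/M$, $A_1=A_2=[2,3]$ and $A_3=[0,2\delta]$. Define
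$$
R_1(Y)=2+H\Bigl(\frac{Y-3-\delta}{\delta}\Bigr),\qquad
R_2(Y)=3-H\Bigl(\frac{2+\delta-Y}{\delta}\Bigr),\qquad
R_3(Y)=\delta+\delta K\Bigl(\frac{5-Y}{\delta}\Bigr).
$$
Then $R_1',R_2'\geq0$ and $-1/3\leq R_3'\leq0$.

(I) We construct costs for which the $R_i$ are the best replies. Each $R_i$ maps the closure of the interval where $R_i'\neq0$ homeomorphically onto $A_i$. Let $Y_i$ be the inverse map. Define the cost, up to an additive constant, by
$$
c_i'(x)=1+(1-x)e^{-x}e^{-Y_i(x)},\qquad x\in A_i .
$$
These functions are continuous and positive.

For $i=1,2$ both $(x-1)e^{-x}$ and $e^{-Y_i(x)}$ are positive and strictly decreasing on $[2,3]$, so $c_i'$ is strictly increasing. On $A_3$ the slope of $\log((1-x)e^{-x})$ is greater than $-3$, and the slope of $-Y_3$ is at least $3$. So $c_3'$ is strictly increasing as well.

When the rivals produce $Y$, the marginal profit of firm $i$ at the output $x$ is
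$$
(1-x)e^{-x}\bigl(e^{-Y}-e^{-Y_i(x)}\bigr).
$$
For each of the three firms it is positive if $x<R_i(Y)$ and negative if $x>R_i(Y)$. Thus $R_i(Y)$ is the unique best reply.

(II) Introduce coordinates $(u,w,y)\in[0,M]\times[0,M]\times[-1,1]$ by
$$
x_1=2+\delta u,\qquad x_2=3-\delta w,\qquad x_3=\delta(1+y).
$$
In them the process (\ref{eq:BR}) is
\begin{equation}\label{eq:uwy}
\dot u=k_1\bigl(MH(y-w)-u\bigr),\qquad\dot w=k_2\bigl(MH(-y-u)-w\bigr),\qquad\dot y=k_3\bigl(K(w-u)-y\bigr),
\end{equation}
and the box is forward invariant.

In the original coordinates the Jacobian is $J(d,\theta)$, where $d_i=k_i(1+R_i')>0$ and $\theta_i=R_i'/(1+R_i')<1$, with $R_i'$ evaluated at $Z-x_i$. We always have $\theta_3\leq0$. If $\theta_1>0$, then $y>w\geq0$. If $\theta_2>0$, then $y<-u\leq0$. So at most one $\theta_i$ is positive, and $\sum_i\theta_i^+<1$. Lemma \ref{lem:matrix} gives (II).

(III) The map $Y\mapsto Y+R_i(Y)$ is a diffeomorphism of $\R$. The first order conditions give $g_i(Y+R_i(Y))=R_i(Y)$. Hence $g_i'=R_i'/(1+R_i')<1$. Moreover $g_3'\leq0$, while $g_1'(z)>0$ only for $z>5+\delta$ and $g_2'(z)>0$ only for $z<5+\delta$. So $\sum_i(g_i')^+<1$ everywhere. Now apply Corollary \ref{cor:equiv} and Section \ref{sec:nash}.

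(IV) With the given speeds, (\ref{eq:uwy}) is invariant under the involution $\iota(u,w,y)=(w,u,-y)$. Consider a solution that starts in the rectangle
$$
\Sigma=\{5\}\times[0,1]\times[-1,-3/4].
$$
We show that it reaches $\iota(\Sigma)$.

Since $|\dot y|\leq1/16$, we have $y\leq-1/2$ on $[0,4]$. Hence $H(y-w)=0$ and $u=5e^{-t}$ there. On $[3,4]$ we have $u<1/4$, so $-y-u\geq1/4$ and $\dot w=M-w$. Therefore $w(4)\geq M/2$. Since $\dot w\geq-w$, it follows that $w\geq e^4/2>5$ on $[4,71]$.

Let $\tau\in(71,\infty]$ be the first time after $4$ at which $w=5$. On $[4,\tau)$ we have $y-w<0$, so still $u=5e^{-t}<1$. Thus $K(w-u)=1$ and
$$
1-y(t)\leq2e^{-(t-4)/32},\qquad4\leq t<\tau .
$$
As $e^{67/32}>8$, we get $y\geq3/4$ on $[71,\tau)$. There $H(-y-u)=0$ and $\dot w=-w$. Consequently
$$
\tau=71+\log(w(71)/5).
$$
So $\tau$ is finite and depends continuously on the initial point, and the state at time $\tau$ lies in $\iota(\Sigma)$.

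Following the solution up to time $\tau$ and then applying $\iota$ defines a continuous map of $\Sigma$ into itself. By Brouwer's theorem this map has a fixed point. The solution through that point reaches its mirror image at time $\tau$ and returns at time $2\tau$. It is not constant, because $\Sigma$ and $\iota(\Sigma)$ are disjoint.
\end{proof}

Three is the least number of firms for such an example. In a duopoly with $C^1$ best replies the divergence of (\ref{eq:BR}) is $-k_1-k_2$, and Bendixson's criterion excludes periodic orbits.

\subsection{Conclusion}

When firms respond to the total output in continuous time, uniqueness of the equilibrium in all submarkets is enough for global stability. The number of firms, the size of the falling slopes and the choice of convex lags play no role. In discrete time the falling slopes matter, but only with the weights $k_i/(2-k_i)$, and the error estimates of the contraction method survive under (\ref{eq:dcond}).

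The kind of response is essential. In the market of Theorem \ref{th:cycle}, adjustment towards the responses (\ref{eq:g}) always converges, while adjustment towards best replies can cycle.

Two questions are not settled here. We do not know whether the analogue of Corollary \ref{cor:MY} holds for the Cournot gradient process with general convex costs. We also do not claim that (\ref{eq:dcond}) is the weakest possible condition when rising and falling slopes occur at the same total.

\end{document}
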